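# A sharp bound on the persistent undercoverage of extreme geometric quantile regions, attained only at tail index 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, the central quantile interval of order $\lambda$ is missed with probability $1-\lambda$. We ask how far this calibration extends to extreme geometric quantiles. Consider an atomless distribution on $\mathbb R^d$, $d\ge2$, not carried by a line, and let $\rho(\lambda)$ be the probability of missing its geometric quantile region of order $\lambda$, divided by $1-\lambda$. With no assumption on the tails, we prove that $\liminf_{\lambda\uparrow1}\rho(\lambda)\le\kappa_d$, where $\kappa_d$ is explicit, $\kappa_3=9/8$ and $\kappa_d<1.181$. Equality holds if and only if the distribution is regularly varying with index $1/2$ and uniform spectral measure. In the regular variation model of Girard and Stupfler (2015), an index in $[1,2)$ forces $\lim\rho\le1$. We show that their hypothesis is needed here: an arbitrarily small log-periodic perturbation of a suitable density in that model gives a symmetric planar distribution, with finite mean and exactly Pareto norm, for which $\liminf\rho>1$.

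**AMS Subject Classifications:** 62H05, 62G32, 60E15.

**Keywords:** Geometric quantile, extreme quantile region, probability content, multivariate regular variation, sharp constant.

## 1 Introduction

Throughout, $X$ is a random vector in $\mathbb R^d$, $d\ge2$, whose distribution **has no atom and is not carried by a line**. For $\|v\|<1$, the geometric quantile $q(v)$ of Chaudhuri (1996) is the minimizer of
$$q\mapsto\mathbb E(\|X-q\|-\|X\|)-\langle v,q\rangle .$$
The quantile region of order $\lambda\in(0,1)$ and its exceedance ratio are
$$C_\lambda=\{q(v):\|v\|\le\lambda\},\qquad \rho(\lambda)=\frac{\mathbb P(X\notin C_\lambda)}{1-\lambda}.\tag{1}$$
In dimension one the same definitions give $\rho\equiv1$. In higher dimensions $\rho$ depends on the distribution, which is why Hallin and Konen (2024) relabel the regions by their probability content. If $\rho(\lambda)>1$, the order $\lambda$ understates the risk of falling outside $C_\lambda$. We speak of *persistent undercoverage* when $\liminf_{\lambda\uparrow1}\rho(\lambda)>1$.

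Work on the limit $\lambda\uparrow1$ has concentrated on the position of the quantiles. Girard and Stupfler (2017) found the growth rate $(1-\lambda)^{-1/2}$ under finite variance, and Paindaveine and Virta (2021) studied their escape to infinity under minimal assumptions. For regularly varying densities of index $\alpha<2$, Girard and Stupfler (2015) showed that $1-\lambda$ is asymptotically proportional to $\mathbb P(\|X\|>\|q(\lambda u)\|)$ in each direction $u$. Heavy tails thus restore the univariate behavior up to a constant. Without regular variation, Singha *et al.* (2026) bound $\|q(\lambda u)\|$. For fully supported distributions, they also show that $C_\lambda$ contains the halfspace depth region of level $(1-\lambda^2)/M$, where $M<1$ depends on the distribution. That inclusion is the closest result to a coverage guarantee that we know of.

This paper determines how much persistent undercoverage is possible, and which distributions are the worst. The extremal distributions turn out to be regularly varying, although nothing of the kind is assumed. We also show that the absence of undercoverage for indices in $[1,2)$ relies on regular variation, and does not follow from the finiteness of the mean.

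Several ideas come from elsewhere. The link between spatial ranks and mean distances is classical (see Oja, 2010). Rotational averaging of mean distances goes back to Björck (1956) and Buja *et al.* (1994), and we measure its effect by the energy distance (Székely and Rizzo, 2013). The exponent $1/2$ arises as it does in Hilbert's inequality (Hardy *et al.*, 1952, Chapter IX). The maximization in Proposition 2 is a version of the maximum diversity problem of Leinster and Meckes (2016). For univariate results in which a limit relation forces regular variation, see the Mercerian theorems in Bingham *et al.* (1987, Chapter 5).

Section 2 contains the results, Section 3 the values of the constants, and Section 4 the proofs.

## 2 Main results

Write $s(x)=x/\|x\|$, with $s(0)=0$, and define the spatial rank and spatial depth
$$R(x)=\mathbb E\,s(x-X),\qquad D(x)=1-\|R(x)\|.$$
The map $R$ is a homeomorphism from $\mathbb R^d$ onto the open unit ball, with inverse $q$ (Konen and Paindaveine, 2022, Theorem 6.2). Hence $D$ is continuous and positive, and $X\notin C_\lambda$ means $D(X)<1-\lambda$. We denote by $\sigma$ the uniform probability measure on $S^{d-1}$, and set $\bar F(t)=\mathbb P(\|X\|>t)$.

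Regular variation is understood in the usual sense.

$(RV_\alpha)$ There are $b_n\to\infty$ and a probability measure $H$ on $S^{d-1}$, the spectral measure, such that $n\mathbb P(X/b_n\in\cdot)\to\nu$, where $\nu(\|y\|>t,\ s(y)\in B)=t^{-\alpha}H(B)$.

Here and below, such convergence refers to Borel sets that are bounded away from $0$ and have $\nu$-null boundary. Equivalently, $\bar F$ is regularly varying with index $-\alpha$ and $\mathbb P(X/t\in\cdot)/\bar F(t)\to\nu$ (Resnick, 2007, Chapter 6). For $u\in S^{d-1}$, let
$$k(u,y)=1-\langle s(u-y),u\rangle,\qquad J(u)=\int k(u,y)\,\nu(dy).$$
Our starting point is Theorem 1(ii) of Girard and Stupfler (2015). Their condition $(M_\alpha)$ is a version of $(RV_\alpha)$ for densities, in which $H$ has a positive continuous density. We recall the result for comparison only.

**Proposition 1** (Girard and Stupfler, 2015). *Under $(M_\alpha)$ with $0<\alpha<2$, for every $u\in S^{d-1}$,*
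$$\frac{1-\lambda}{\bar F(\|q(\lambda u)\|)}\to J(u)\quad\text{as }\lambda\uparrow1.$$

We first find the largest exceedance ratio that regular variation allows. Put
$$m_d(\alpha)=\frac{\Gamma(\frac{1+\alpha}2)\,\Gamma(1-\frac\alpha2)\,\Gamma(\frac d2)\,\Gamma(\frac{d+1}2)}{\sqrt\pi\;\Gamma(\frac{d+\alpha}2)\,\Gamma(\frac{d+1-\alpha}2)},\qquad
\kappa_d=\frac1{m_d(1/2)}=\frac{\sqrt\pi\;\Gamma(\frac d2+\frac14)^2}{\Gamma(\frac34)^2\,\Gamma(\frac d2)\,\Gamma(\frac{d+1}2)}.\tag{2}$$

**Proposition 2.** *Assume $(RV_\alpha)$ with $0<\alpha<2$, and that $H$ is not a Dirac mass. Then $\rho(\lambda)\to\rho_{\alpha,H}:=\int J^{-1}dH$ as $\lambda\uparrow1$. Moreover:*

*(i) If $\alpha<1$, then $\rho_{\alpha,H}\le1/m_d(\alpha)$, with equality if and only if $H=\sigma$. This maximum exceeds $1$.*

*(ii) If $\alpha\ge1$, then $\rho_{\alpha,H}\le1$, with equality when $H$ is carried by two antipodal points.*

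The main theorem removes all tail assumptions.

**Theorem 1.** *Let $X$ be atomless and not carried by a line, and put $L=\liminf_{\lambda\uparrow1}\rho(\lambda)$.*

*(i) One has $L\le\kappa_d$.*

*(ii) One has $L=\kappa_d$ if and only if $X$ satisfies $(RV_{1/2})$ with $H=\sigma$.*

*(iii) For every $\varepsilon\in(0,1/2)$ there is $\eta=\eta(d,\varepsilon)>0$ such that $L\ge\kappa_d-\eta$ implies $\mathbb E\|X\|^{1/2-\varepsilon}<\infty$ and $\mathbb E\|X\|^{1/2+\varepsilon}=\infty$.*

Part (i) is a lower bound on coverage: along some sequence of orders tending to $1$,
$$\mathbb P(X\in C_\lambda)\ge1-(\kappa_d+\mathrm o(1))(1-\lambda).$$
In part (ii), a single number, computed from the law of the scalar variable $D(X)$, forces multivariate regular variation and identifies both the index and the spectral measure.

The lower limit in (i) cannot be replaced by an upper limit.

**Example.** Let $X$ be spherically symmetric, with mass $p_j\propto j!\,e^{-2j^2}$ on the sphere of radius $e^{j^2}$, $j\ge1$. All its moments of order less than $2$ are finite. For unit vectors, $k(u,w)=1-\|u-w\|/2$, whose $\sigma$-average is at most $1/2$. By Lemma 1 below, on the $j$th sphere,
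$$D\le\frac{p_j}2+2\sum_{l<j}p_le^{2l^2-2j^2}+2\sum_{l>j}p_l=p_j\Big(\frac12+\mathrm o(1)\Big).$$
Thus $\limsup\rho\ge2$.

Proposition 2(ii) suggests that a finite mean might at least exclude persistent undercoverage. This is false, even arbitrarily close to the model $(M_\alpha)$. We identify $\mathbb R^2$ with $\mathbb C$.

**Theorem 2.** *There is a smooth positive function $a$ on the circle, with average $1$, with the following property. For every $\varepsilon>0$, there are $\alpha\in(1,2)$ and a smooth function $\Omega$, $2\pi$-periodic in both variables, with $|\Omega|\le\varepsilon$, such that*
$$f(re^{i\theta})=\frac\alpha{2\pi}\,r^{-2-\alpha}a(\theta)\,[1+\Omega(\log r,\theta)]\,\mathbb 1_{\{r\ge1\}}$$
*is the density of a centrally symmetric random vector satisfying*
$$\mathbb P(\|X\|>t)=t^{-\alpha}\quad(t\ge1)\qquad\text{and}\qquad\liminf_{\lambda\uparrow1}\rho(\lambda)>1.$$

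If $\Omega$ is replaced by $0$, Proposition 2 gives $\lim\rho\le1$. Embedding the plane in $\mathbb R^d$ leaves $D(X)$, and hence $\rho$, unchanged. Theorems 1(iii) and 2 therefore give the following.

**Corollary 1.** *For every $d\ge2$, the supremum of $\liminf_{\lambda\uparrow1}\rho(\lambda)$ over atomless distributions with finite mean, not carried by a line, lies strictly between $1$ and $\kappa_d$.*

We do not determine this supremum. Our construction takes $\alpha$ close to $1$, and we do not know how large $\alpha$ can be in Theorem 2.

## 3 Numerical illustrations

When $H=\sigma$, the limit of $\rho$ is $1/m_d(\alpha)$ for every $\alpha\in(0,2)$; see Lemma 2. The table evaluates (2). The column $\alpha=0.5$ gives $\kappa_d$.

| $d$ | $\alpha=0.25$ | $\alpha=0.5$ | $\alpha=1$ | $\alpha=1.5$ | $\alpha=1.9$ |
|---|---|---|---|---|---|
| 2 | 1.071 | **1.094** | 1 | 0.685 | 0.184 |
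| 3 | 1.094 | **1.125** | 1 | 0.625 | 0.145 |
| 5 | 1.111 | **1.148** | 1 | 0.586 | 0.124 |
| $d\to\infty$ | 1.134 | **1.180** | 1 | 0.539 | 0.103 |

In dimension three, $1/m_3(\alpha)=(1+\alpha)(2-\alpha)/2$. Since the digamma function is concave, $\kappa_d$ increases with $d$. Its limit is $\sqrt\pi/\Gamma(3/4)^2=1.1803\ldots$

## 4 Proofs

Paragraph 4.1 studies the kernel $k$, and Paragraph 4.2 proves Proposition 2. Theorems 1 and 2 are proved in Paragraphs 4.3 and 4.4.

### 4.1 Preliminary results

Let $\Pi_u$ be the orthogonal projection onto $u^\perp$.

**Lemma 1.** *For $u\in S^{d-1}$ and $t>0$, one has $0\le k(u,y)\le2\min(1,\|y\|^2)$ and $D(tu)\le\mathbb E\,k(u,X/t)$. If $\bar F$ is regularly varying with index $-\alpha\in(-2,0)$, then, uniformly in $u$,*
$$D(tu)=\mathbb E\,k(u,X/t)+\mathrm o(\bar F(t))\quad\text{as }t\to\infty.$$

**Proof of Lemma 1.** For $y\ne u$, let $\vartheta$ be the angle between $u-y$ and $u$. Then $\sin\vartheta=\|\Pi_us(u-y)\|$ is the distance from $0$ to the line through $u$ and $y$, so it is at most $\min(1,\|y\|)$. If $\|y\|<1$, then $\cos\vartheta>0$ and $k=1-\cos\vartheta\le\sin^2\vartheta$. Since $0\le k\le2$ always, the first bound follows. The second follows from $\langle R(tu),u\rangle=1-\mathbb E\,k(u,X/t)$.

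This last quantity tends to $1$ uniformly in $u$. Choose $\beta$ with $\alpha/2<\beta<\min(\alpha,1)$. For large $t$,
$$0\le\|R(tu)\|-\langle R(tu),u\rangle\le\|\Pi_uR(tu)\|^2\le\big(t^{-\beta}\mathbb E\|X\|^\beta\big)^2=\mathrm o(\bar F(t)).\qquad\blacksquare$$

For unit vectors $u,w$ with $\langle u,w\rangle=c$, and a finite measure $\mu$ on $S^{d-1}$, put
$$K_\alpha(c)=\int_0^\infty k(u,rw)\,\alpha r^{-\alpha-1}dr,\qquad I_\alpha(\mu)=\iint K_\alpha(\langle u,w\rangle)\,\mu(du)\mu(dw).$$
Thus $J(u)=\int K_\alpha(\langle u,w\rangle)H(dw)$.

**Lemma 2.** *Let $0<\alpha<2$.*

*(i) $K_\alpha$ is continuous on $[-1,1]$ and positive on $(-1,1]$, with $K_\alpha(-1)=0$ and $K_\alpha(1)=2$. For $|c|<1$, the difference $K_\alpha(c)-(1+c)$ has the sign of $\alpha-1$. In particular $K_1(c)=1+c$.*

*(ii) $\int K_\alpha(\langle u,w\rangle)\sigma(dw)=m_d(\alpha)$ for all $u\in S^{d-1}$.*

*(iii) Let $\mu$ be a probability measure. If $\alpha\ge1$, then $I_\alpha(\mu)\ge1$. If $\alpha<1$, then $I_\alpha(\mu)\ge m_d(\alpha)$, with equality only for $\mu=\sigma$.*

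**Proof of Lemma 2.** (i) Continuity follows from Lemma 1 and dominated convergence. The values at $\pm1$ are immediate. For $|c|<1$, set $g_c(t)=(1-c^2)(1-2ct+t^2)^{-3/2}$. Differentiation gives
$$k(u,w/t)=1-\partial_t\|tu-w\|=\int_t^\infty g_c(r)\,dr,\qquad\text{so that}\qquad K_\alpha(c)=\int_0^\infty t^\alpha g_c(t)\,dt.\tag{3}$$
We have $\int_0^\infty g_c=1+c$ and $\int_0^\infty tg_c(t)dt=\big[t-\|tu-w\|\big]_0^\infty=1+c$. So $g_c/(1+c)$ is a probability density with mean $1$, and Jensen's inequality gives the sign.

(ii) By (3), the average in question equals
$$\frac{\Gamma(d/2)}{2\pi^{d/2}}\int_{\mathbb R^d}\|y\|^{\alpha-d-1}\,\|\Pi_uy\|^2\,\|y-u\|^{-3}dy.$$
Let $p=(d+1-\alpha)/2$. Write $\|y\|^{-2p}=\Gamma(p)^{-1}\int_0^\infty a^{p-1}e^{-a\|y\|^2}da$, and treat $\|y-u\|^{-3}$ in the same way. After Gaussian integration in $y$, the integral over $\mathbb R^d$ becomes
$$\frac{(d-1)\pi^{d/2}}{2\Gamma(p)\Gamma(3/2)}\int_0^\infty\!\!\int_0^\infty\frac{a^{p-1}b^{1/2}}{(a+b)^{1+d/2}}\,e^{-ab/(a+b)}\,da\,db.$$
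With $a=rx$ and $b=r(1-x)$, the double integral equals $\Gamma(1-\frac\alpha2)\Gamma(\frac{d-1}2)\Gamma(\frac{1+\alpha}2)/\Gamma(\frac{d+\alpha}2)$. This gives (2).

(iii) For $\alpha\ge1$, part (i) gives $I_\alpha(\mu)\ge1+\|\int w\,\mu(dw)\|^2$. For $\alpha<1$, integration by parts gives
$$K_\alpha(c)=\alpha(1-\alpha)\int_0^\infty t^{\alpha-2}\Big(1+t-\sqrt{1+t^2-2ct}\Big)dt.$$
Expanding the square root in powers of $c$ yields $K_\alpha(c)=\sum_{j\ge0}a_jc^j$, with $a_j>0$ and $\sum a_j=K_\alpha(1)<\infty$. By (ii),
$$I_\alpha(\mu)-m_d(\alpha)=I_\alpha(\mu-\sigma)=\sum_{j\ge1}a_j\Big\|\int w^{\otimes j}(\mu-\sigma)(dw)\Big\|^2 .$$
This is nonnegative, and vanishes only if $\mu$ has the same moments as $\sigma$. $\blacksquare$

### 4.2 Proof of Proposition 2

Let $t_n\to\infty$ and $u_n\to u$. The kernel $k$ is bounded and jointly continuous off $\{y=u\}$, and $\nu$ has no atom. Hence, for $\eta>0$,
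$$\frac{\mathbb E[k(u_n,X/t_n);\ \|X\|>\eta t_n]}{\bar F(t_n)}\to\int_{\|y\|>\eta}k(u,y)\,\nu(dy).$$
By Lemma 1 and Karamata's theorem, the contribution of $\{\|X\|\le\eta t_n\}$ has upper limit $\mathrm O(\eta^{2-\alpha})$. So $D(tu)/\bar F(t)\to J(u)$ uniformly in $u$. The function $J$ is continuous, and it is positive because $H$ is not a Dirac mass.

Choose $b=b(\lambda)$ with $\bar F(b)\sim1-\lambda$. Then $D(by)/(1-\lambda)\to\|y\|^{-\alpha}J(s(y))$ locally uniformly in $y\ne0$. Recall that $\bar F$ is monotone and that $D$ is bounded away from zero on compact sets. There is therefore $A>1$ such that, for $\lambda$ near $1$, this ratio exceeds $1$ on $\{\|y\|\le1/A\}$ and is less than $1$ on $\{\|y\|\ge A\}$. The set $\{\|y\|^\alpha=J(s(y))\}$ is $\nu$-null, so
$$\rho(\lambda)\to\nu\big(\|y\|^\alpha>J(s(y))\big)=\rho_{\alpha,H}.$$

The measure $\mu=J^{-1}H$ has mass $\rho_{\alpha,H}$. By the arithmetic-geometric mean inequality and symmetry,
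$$I_\alpha(\mu)\le\iint\frac{K_\alpha(\langle u,w\rangle)}2\Big(\frac1{J(u)^2}+\frac1{J(w)^2}\Big)H(du)H(dw)=\rho_{\alpha,H}.\tag{4}$$
Lemma 2(iii) bounds the left-hand side from below by $m_d(\alpha)\rho_{\alpha,H}^2$ if $\alpha<1$, and by $\rho_{\alpha,H}^2$ otherwise. Both upper bounds follow.

For $\alpha<1$, equality makes $\mu$ proportional to $\sigma$. Equality in (4) then makes $J$ constant, so $H=\sigma$. Conversely, $H=\sigma$ gives $J=m_d(\alpha)$, which is less than $1$ by Lemma 2(i). Finally, if $H$ is carried by $\{w,-w\}$, then $J(\pm w)=2H(\{\pm w\})$ and $\rho_{\alpha,H}=1$. $\blacksquare$

### 4.3 Proof of Theorem 1

We test the rank function against an auxiliary vector $Z$ whose norm is nearly Pareto with index $1/2$. The resulting inequality has two nonnegative remainders. One measures the anisotropy of $Z$, and the other the failure of $X$ to be a homothetic image of $Z$.

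Let $\Theta,\Theta'$ have law $\sigma$, independently of each other and of all other variables. Put $C=\langle\Theta,\Theta'\rangle$, $m=m_d(1/2)$ and
$$\Psi(\tau)=\mathbb E\big[(1-C^2)(2\cosh\tau-2C)^{-3/2}\big].$$
By (3) and Lemma 2(ii), $\int_{\mathbb R}\Psi=\mathbb E\int_0^\infty t^{1/2}g_C(t)dt=m$. Since $\Psi$ decays exponentially, $c_0=\frac12\int\tau^2\Psi(\tau)d\tau$ is finite.

Given a finite random variable $W\ge0$, defined jointly with $X$, let
$$Z=W\,s(R(X)).$$
As $R$ is injective and $X$ is atomless, $\|Z\|=W$ almost surely. Let $\psi$ and $\psi^*$ be the characteristic functions of $Z$ and $W\Theta$, and let $(X',W',Z')$ be an independent copy of $(X,W,Z)$. Define
$$\mathcal E\big((x,z),(x',z')\big)=\|z-z'\|-\langle s(x-x'),z-z'\rangle\ge0,$$
$$\Delta_1=\mathbb E\,\mathcal E\big((X,Z),(X',Z')\big),\qquad\Delta_2=c_d\int_{\mathbb R^d}\frac{|\psi(\xi)-\psi^*(\xi)|^2}{\|\xi\|^{d+1}}\,d\xi,$$
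where $c_d>0$ is determined by $\|z\|=c_d\int(1-\cos\langle\xi,z\rangle)\|\xi\|^{-d-1}d\xi$.

**Lemma 3.** *With $\ell(\tau)=e^{\tau/2}\mathbb P(W>e^\tau)$,*
$$2\,\mathbb E[W D(X)]\ge\iint\Psi(\tau-\tau')\ell(\tau)\ell(\tau')\,d\tau\,d\tau'+\Delta_1+\Delta_2.$$

**Proof of Lemma 3.** Suppose first that $W$ is bounded. Since $s$ is odd,
$$2\,\mathbb E[W\|R(X)\|]=2\,\mathbb E\langle s(X-X'),Z\rangle=\mathbb E\langle s(X-X'),Z-Z'\rangle=\mathbb E\|Z-Z'\|-\Delta_1.$$
On each sphere centered at the origin, $\psi^*$ is the average of $\psi$. Therefore
$$\mathbb E\|W\Theta-W'\Theta'\|-\mathbb E\|Z-Z'\|=c_d\int\big(|\psi|^2-|\psi^*|^2\big)\|\xi\|^{-d-1}d\xi=\Delta_2.$$
Together these give
$$2\,\mathbb E[WD(X)]=\mathbb E\big[W+W'-\|W\Theta-W'\Theta'\|\big]+\Delta_1+\Delta_2.$$
The function $a+b-\|a\Theta-b\Theta'\|$ of $a,b\ge0$ vanishes when $ab=0$, and its mixed derivative is $ab(1-C^2)\|a\Theta-b\Theta'\|^{-3}$. Integrate this derivative over $[0,W]\times[0,W']$, take expectations, and substitute $a=e^\tau$, $b=e^{\tau'}$. The claim follows, with equality.

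For general $W$, apply this to $\min(W,n)$. Use Fatou's lemma for $\Delta_1$ and $\Delta_2$, and monotone convergence for the other two terms. $\blacksquare$

We now choose $W$. Let $\delta$ be the quantile function of $D(X)$. Enlarging the probability space if necessary, write $D(X)=\delta(V)$ with $V$ uniform on $(0,1)$. For $0<\gamma<1/2$, let $\varphi_\gamma$ be the inverse of the decreasing bijection $t\mapsto t^{-1/2}e^{-\gamma|\log t|}$ of $(0,\infty)$. For $0<p<1$, set $W=\varphi_\gamma(V/p)$, so that
$$\mathbb P(W>t)=\min\big(1,\ p\,t^{-1/2}e^{-\gamma|\log t|}\big).\tag{5}$$
Write $\Delta(X,\gamma,p)=(\Delta_1+\Delta_2)/p^2$ for this choice.

**Lemma 4.** *If $L\in(0,\infty]$, then for every $\gamma\in(0,1/2)$,*
$$\limsup_{p\downarrow0}\Delta(X,\gamma,p)\le\frac{L^{-1}-m}\gamma+c_0\gamma.$$

**Proof of Lemma 4.** If $0<L'<L$, then $\mathbb P(D(X)<v/L')\ge v$ for small $v$, so $\delta(v)\le v/L'$. Hence $\delta(v)/v$ is bounded on $(0,1)$, with upper limit at most $1/L$ at $0$. Moreover,
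$$\frac{2\,\mathbb E[WD(X)]}{p^2}=\int_0^{1/p}\frac{\delta(py)}{py}\,2y\varphi_\gamma(y)\,dy,\qquad\int_0^\infty2y\varphi_\gamma(y)\,dy=\int_0^\infty\big[\varphi_\gamma^{-1}(t)\big]^2dt=\frac1\gamma.$$
By the reverse Fatou lemma, the first expression has upper limit at most $1/(L\gamma)$.

By (5), $\ell(\tau)/p$ increases to $e^{-\gamma|\tau|}$ as $p\downarrow0$. The double integral in Lemma 3, divided by $p^2$, thus tends to
$$\int\Psi(\tau)\,e^{-\gamma|\tau|}\Big(\frac1\gamma+|\tau|\Big)d\tau\ge\frac m\gamma-c_0\gamma,$$
where we used $e^{-x}(1+x)\ge1-x^2/2$ for $x\ge0$. Lemma 3 completes the proof. $\blacksquare$

Let $\nu_*$ be the measure $\nu$ for $\alpha=1/2$ and $H=\sigma$. The next lemma describes what happens when the remainders are small.

**Lemma 5.** *Let $X_n$ be atomless random vectors, not carried by a line, each coordinate of which has $0$ as a median. Suppose that $\gamma_n\to0$, $p_n\to0$ and $\Delta(X_n,\gamma_n,p_n)\to0$. Then there are $b_n>0$ such that $p_n^{-1}\mathbb P(X_n/b_n\in\cdot)\to\nu_*$.*

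**Proof of Lemma 5.** We add an index $n$ to the objects defined above.

*Step 1: the tail of $Z_n$.* By (5), $p_n^{-1}\mathbb P(W_n>t)$ tends to $t^{-1/2}$ and is bounded by it. Hence $p_n^{-1}\mathbb P(W_n\Theta\in\cdot)\to\nu_*$, and $p_n^{-1}\mathbb E[W_n;\,W_n\le\eta]\le2\sqrt\eta$ for all $\eta>0$. It follows that, for every $\xi$,
$$p_n^{-1}(1-\psi_n^*(\xi))\to\chi(\xi):=\int(1-\cos\langle\xi,y\rangle)\,\nu_*(dy).$$
Since $\Delta_{2,n}/p_n^2\to0$, every subsequence has a further subsequence along which
$$\exp\big(-p_n^{-1}(1-\psi_n)\big)\to e^{-\chi}\quad\text{almost everywhere}.$$
The two sides are characteristic functions of infinitely divisible laws, with Lévy measures $p_n^{-1}\mathbb P(Z_n\in\cdot)$ and $\nu_*$. Integration against Schwartz functions shows that these laws converge weakly. Weak convergence of infinitely divisible laws implies convergence of their Lévy measures away from the origin (Sato, 1999, Theorem 8.7). Thus
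$$p_n^{-1}\mathbb P(Z_n\in\cdot)\to\nu_*.\tag{6}$$

*Step 2: three reference points.* Fix closed balls $B_1,B_2,B_3\subset\mathbb R^d\setminus\{0\}$, of positive radius, such that no line meets all three. In particular they are disjoint. By (6), $\mathbb P(Z_n\in B_j)\ge cp_n$ for some $c>0$ and all large $n$.

Let $P_n$ be the law of $(X_n,Z_n)$. Draw $\omega_1,\omega_2,\omega_3$ independently, with $\omega_j$ distributed as $P_n$ conditioned on $z\in B_j$. The quantity
$$\sum_{j<l}\mathcal E(\omega_j,\omega_l)+\frac1{p_n}\sum_j\int\mathcal E(\omega_j,\omega)\,P_n(d\omega)\tag{7}$$
has expectation $\mathrm O(\Delta_{1,n}/p_n^2)=\mathrm o(1)$. We can therefore fix points $\omega_j=(x_n^j,z_n^j)$, with $z_n^j\in B_j$, for which (7) tends to $0$.

*Step 3: triangulation.* We use the following fact.

(T) *Suppose that $(y_n^j,z_n^j)\to(z^j,z^j)$ for $j=1,2$, that $z_n\to z$, and that $z^1-z$ and $z^2-z$ are linearly independent. If $\mathcal E((y_n^j,z_n^j),(y_n,z_n))\to0$ for $j=1,2$, then $y_n\to z$.*

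Indeed, the hypothesis gives $y_n^j-y_n=t_n^jv_n^j$, with $t_n^j\ge0$ and unit vectors $v_n^j\to s(z^j-z)$. Subtracting, $t_n^1v_n^1-t_n^2v_n^2\to z^1-z^2$. Linear independence forces $t_n^j\to\|z^j-z\|$, which proves (T).

Return to the reference points. Since (7) tends to $0$, we have $s(x_n^2-x_n^1)-s(z_n^2-z_n^1)\to0$. For large $n$ we may set
$$b_n=\frac{\|x_n^2-x_n^1\|}{\|z_n^2-z_n^1\|}>0,\qquad a_n=x_n^1-b_nz_n^1,\qquad y_n^j=\frac{x_n^j-a_n}{b_n},\qquad Y_n=\frac{X_n-a_n}{b_n}.$$
This change of the $x$-variables leaves $\mathcal E$ invariant. By construction, $y_n^1=z_n^1$ and $y_n^2-z_n^2\to0$. Applying (T) along subsequences on which the $z_n^j$ converge gives $y_n^3-z_n^3\to0$.

Fix $A,\eta>0$. There is $\zeta>0$ such that, for all large $n$,
$$\|z\|\le A\ \text{ and }\ \|y-z\|>\eta\quad\Longrightarrow\quad\sum_{j=1}^3\mathcal E\big((y_n^j,z_n^j),(y,z)\big)\ge\zeta.$$
Otherwise, take counterexamples $(y_n,z_n)$ along a subsequence on which the sum tends to $0$, $z_n\to z$ and $z_n^j\to z^j$. The points $z^j$ are not collinear, so two of the vectors $z^j-z$ are linearly independent. This contradicts (T).

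Markov's inequality and (7) now give $\mathbb P(W_n\le A,\ \|Y_n-Z_n\|>\eta)=\mathrm o(p_n)$. Also $\mathbb P(W_n>A)\le p_nA^{-1/2}$, and $A$ is arbitrary. Hence $\mathbb P(\|Y_n-Z_n\|>\eta)=\mathrm o(p_n)$ for every $\eta>0$, and (6) holds with $Y_n$ in place of $Z_n$.

In particular, $Y_n\to0$ in probability. The coordinates of $-a_n/b_n$ are medians of those of $Y_n$, so $a_n/b_n\to0$. The lemma follows. $\blacksquare$

**Proof of Theorem 1.** (i) We may assume $L>0$. Since $\Delta\ge0$, Lemma 4 gives $L^{-1}\ge m-c_0\gamma^2$. Let $\gamma\downarrow0$.

(ii) Sufficiency is contained in Proposition 2. Conversely, let $L=1/m$. Neither $\rho$ nor $(RV_{1/2})$ is affected by a translation, so we may assume that $0$ is a median of each coordinate of $X$. Lemma 4 and a diagonal argument provide $\gamma_n\to0$ with $\Delta(X,\gamma_n,1/n)\to0$. By Lemma 5, $n\mathbb P(X/b_n\in\cdot)\to\nu_*$. Since $X/b_n\to0$ in probability, $b_n\to\infty$. This is $(RV_{1/2})$ with $H=\sigma$.

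(iii) It suffices to show that, for any vectors $X_n$ with $L_n\to\kappa_d$, both moment statements hold for large $n$. Translate them as in (ii), and choose $\gamma_n\to0$ with $(L_n^{-1}-m)/\gamma_n\to0$. By Lemma 4, there are $\bar p_n\to0$ with $\sup_{p\le\bar p_n}\Delta(X_n,\gamma_n,p)\to0$.

Let $U_n(p)$ be the $(1-p)$-quantile of $\|X_n\|$. For any choice of $p_n\le\bar p_n$, Lemma 5 gives $U_n(p_n)/b_n\to1$ and $U_n(p_n/2)/b_n\to4$. Hence
$$\sup_{p\le\bar p_n}\left|\frac{U_n(p/2)}{U_n(p)}-4\right|\to0.$$
For $\beta>0$, $\mathbb E\|X_n\|^\beta$ is finite if and only if $\sum_j2^{-j}U_n(2^{-j})^\beta$ is. The ratio test, with $\beta=1/2\pm\varepsilon$, completes the proof. $\blacksquare$

### 4.4 Proof of Theorem 2

We perturb a distribution of index $1$ whose limiting ratio is $1$. At second order, the perturbation creates a gain that depends on where the angular mass lies, and a loss that does not. The following estimate lets us make the gain larger than the loss. Angle brackets $\langle\cdot\rangle$ with one argument denote averages over the circle.

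**Lemma 6.** *For integers $j\ge2$, let*
$$M_j=\int_0^\infty\big\langle k(1,re^{i\phi})\,e^{ij\phi}\big\rangle\,r^{i-2}\,dr.$$
*Then $M_j=i\,j^{-3}+\mathrm O(j^{-5})$ as $j\to\infty$.*

**Proof of Lemma 6.** The integral converges absolutely by Lemma 1. Let $n_j(t)=\langle|t-e^{i\phi}|\,e^{ij\phi}\rangle$. This Lipschitz function is $\mathrm O(t)$ at $0$. It is $\mathrm O(1/t)$ at infinity, because $|t-e^{i\phi}|=t-\cos\phi+\mathrm O(1/t)$. By (3) and integration by parts,
$$M_j=-\int_0^\infty t^{-i}n_j'(t)\,dt=-i\int_{\mathbb R}e^{-i\tau}n_j(e^\tau)\,d\tau.$$
For $\tau\ne0$,
$$e^{-\tau/2}n_j(e^\tau)=\frac1{2\pi i}\oint_{|z|=1}z^{j-1}\sqrt{2\cosh\tau-z-z^{-1}}\,dz=-\frac1\pi\int_{|\tau|}^\infty e^{-jv}\sqrt{2\cosh v-2\cosh\tau}\,dv.$$
Here the principal square root is holomorphic in the unit disc slit along $[0,e^{-|\tau|}]$, and the second equality comes from shrinking the contour onto the slit. Fubini's theorem gives
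$$M_j=\frac i\pi\int_0^\infty e^{-jv}\Lambda(v)\,dv,\qquad\Lambda(v)=\int_{-v}^v\cosh\big((\tfrac12-i)\tau\big)\sqrt{2\cosh v-2\cosh\tau}\,d\tau.$$
As $v\to0$, the integrand of $\Lambda$ is $\sqrt{v^2-\tau^2}\,(1+\mathrm O(v^2))$. Also $|\Lambda(v)|\le2ve^v$ for all $v>0$. So $\Lambda(v)=\pi v^2/2+\mathrm O(v^4e^v)$ on $(0,\infty)$, and the result follows. $\blacksquare$

**Proof of Theorem 2.** *Step 1: the construction.* With sums over $j\in\{2,8,14,\dots,6N+2\}$, put
$$T(\theta)=\sum_jj^2e^{ij\theta},\qquad B(\theta)=\sum_jj^2M_je^{ij\theta}.$$
By Lemma 6, as $N\to\infty$,
$$|B(0)|^2\sim\frac{(\log N)^2}{36},\qquad\operatorname{Re}\langle T\bar B\rangle=\sum_jj^4\operatorname{Re}M_j=\mathrm O(\log N).$$
Fix $N$ so that the first quantity exceeds the second. A shift of $\theta$ by $\pi/3$ multiplies $T$ and $B$ by $e^{2\pi i/3}$, so $|B|$ has period $\pi/3$. Choose $a$ smooth, positive and $\pi/3$-periodic, with $\langle a\rangle=1$. If it is sufficiently concentrated near the multiples of $\pi/3$, then
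$$\Xi:=\langle a|B|^2\rangle-\operatorname{Re}\langle T\bar B\rangle>0.$$
The same shift shows that
$$\langle T\rangle=\langle aB\rangle=\langle aB^2\rangle=\langle TB\rangle=0.\tag{8}$$

Let $h(\tau,\theta)=\operatorname{Re}(e^{i\tau}T(\theta))$ and $\beta(\tau,\theta)=\operatorname{Re}(e^{i\tau}B(\theta))$. Take $\Omega=\eta h/a$, where $\eta>0$ is small enough that $|\Omega|\le\min(\varepsilon,1/2)$. Since $\langle h(\tau,\cdot)\rangle=0$, the function $f$ is a density and $\bar F(t)=t^{-\alpha}$ for $t\ge1$. All angular frequencies are even, so $X$ is centrally symmetric.

*Step 2: the depth.* By Lemma 1, for $\alpha\in[1,2)$ and uniformly in $\theta$,
$$D(e^{\tau+i\theta})=e^{-\alpha\tau}\,[G_\alpha(\tau,\theta)+\mathrm o(1)]\quad\text{as }\tau\to\infty,\tag{9}$$
where, averaging over $\phi$,
$$G_\alpha(\tau,\theta)=\int_0^\infty\big\langle k(e^{i\theta},re^{i\phi})\,[a(\phi)+\eta h(\tau+\log r,\phi)]\big\rangle\,\alpha r^{-\alpha-1}dr.$$
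The added range $r<e^{-\tau}$ contributes only $\mathrm O(e^{(\alpha-2)\tau})$. Dominated convergence shows that $G_\alpha\to G_1$ uniformly as $\alpha\downarrow1$. Since $K_1(c)=1+c$ and $a$ has no first harmonic, the definition of $M_j$ gives
$$G_1=1+\eta\beta.$$

*Step 3: the gain at index one.* For small $\eta$, the function $v\mapsto e^v-G_1(\tau+v,\theta)$ is negative at $-1$ and has derivative at least $1/4$ on $[-1,\infty)$. Let $v_\eta(\tau,\theta)$ be its zero in that interval. By the implicit function theorem, uniformly in $(\tau,\theta)$,
$$v_\eta=\eta\beta+\eta^2\big(\beta\,\partial_\tau\beta-\beta^2/2\big)+\mathrm O(\eta^3).$$
Define
$$\Phi_\eta(\tau)=\Big\langle\int_{v_\eta}^\infty e^{-v}\,[a(\theta)+\eta h(\tau+v,\theta)]\,dv\Big\rangle.$$
The inner integral equals
$$a+\eta\Big(\int_0^\infty e^{-v}h(\tau+v,\theta)\,dv-a\beta\Big)+\eta^2\big(a\beta^2-a\beta\,\partial_\tau\beta-\beta h\big)+\mathrm O(\eta^3).$$
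By (8), the term of order $\eta$ has average zero, and for every $\tau$,
$$\langle a\beta^2\rangle=\tfrac12\langle a|B|^2\rangle,\qquad\langle a\beta\,\partial_\tau\beta\rangle=0,\qquad\langle\beta h\rangle=\tfrac12\operatorname{Re}\langle T\bar B\rangle.$$
So $\Phi_\eta(\tau)=1+\eta^2\Xi/2+\mathrm O(\eta^3)$, uniformly in $\tau$. Fix $\eta$ small enough that $\inf_\tau\Phi_\eta(\tau)>1$.

*Step 4: moving to $\alpha>1$.* Let $\zeta>0$. For $v\ge-1$ we have $e^{\alpha v}\ge e^v-(\alpha-1)$. Combine this with the derivative bound in Step 3 and the uniform convergence of $G_\alpha$. For all $\alpha>1$ close enough to $1$,
$$v\ge v_\eta(\tau,\theta)+\zeta\quad\Longrightarrow\quad e^{\alpha v}-G_\alpha(\tau+v,\theta)\ge\zeta/8.$$
Put $1-\lambda=e^{-\alpha\tau}$. By (9), for large $\tau$, all these points $e^{\tau+v+i\theta}$ lie outside $C_\lambda$. Therefore
$$\rho(\lambda)\ge\Big\langle\int_{v_\eta+\zeta}^\infty\alpha e^{-\alpha v}\,[a(\theta)+\eta h(\tau+v,\theta)]\,dv\Big\rangle\ge\Phi_\eta(\tau)-c_1(\zeta+\alpha-1),$$
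where $c_1$ does not depend on $\tau$, $\zeta$ or $\alpha$. Choosing first $\zeta$ and then $\alpha-1$ small enough gives $\liminf_{\lambda\uparrow1}\rho(\lambda)>1$. $\blacksquare$
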